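\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theo}{Theorem}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\med}{med}

\begin{document}

\begin{frontmatter}

\title{Learning the parameters of a nonsmooth differential equation via the adjoint equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fitting a differential equation to measurements calls for the gradient of a loss function. For smooth models, Fekete, Moln\'ar and Simon obtained this gradient from an adjoint equation driven by the measure that weights the observations. We extend their theorem to arbitrary Lipschitz right-hand sides, error functions and search spaces, and to arbitrary measures, without the path differentiability required in earlier nonsmooth work. The coefficients of our adjoint equation are mollified Jacobians averaged over many scales, and its solution gives the gradient at almost every parameter. With one additional random direction, it gives a true subgradient at every parameter, and the gradient whenever there is one. Averaging over $N$ scales leads to a root mean square error of order $N^{-1/2}$, uniformly over all data with a given Lipschitz constant, and this order is optimal. Applications to ReLU networks and to discontinuous one-sided Lipschitz equations are given.
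\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{section:introduction}

The adjoint equation is the counterpart of backpropagation for models given by differential equations \cite{Chen}. Fekete, Moln\'ar and Simon \cite{FMS} proved that one such equation yields the gradient of the loss for discrete and continuous measurements alike. Their argument needs a smooth right-hand side, whereas many models contain rectifiers, saturations or friction. Here we ask what remains true without smoothness.

The setting is the following. The unknowns of the initial value problem
\[
 \dot x=f(t,x,\theta),\qquad x(t_0)=x_0,
\]
are collected in a lifted state $\xi=(t,x,\theta)\in\R^n$, which moves with velocity $F=(1,f,0)$. Often only a part of the initial state is to be learned, so we describe the search space by a map $\iota\colon\R^m\to\R^n$. Allowing $F$ to depend on the elapsed time as well, we let $X(t,u)$ solve
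\begin{equation}
 \partial_tX(t,u)=F(t,X(t,u)),\qquad X(0,u)=\iota(u),\qquad 0\le t\le 1.
 \label{eq:ivp}
\end{equation}
Given an error function $h$ and a Borel probability measure $\sigma$ on $[0,1]$, we want to differentiate the loss
\begin{equation}
 \cL(u)=\int_{[0,1]}h(\tau,X(\tau,u))\,d\sigma(\tau).
 \label{eq:loss}
\end{equation}
For smooth data, $\iota=\mathrm{id}$, and $\sigma$ consisting of a density and finitely many atoms, this is done in \cite[Theorem 4 and Corollary 5]{FMS}.

To see the difficulty, suppose that $t_0$ and $x_0$ are known and $u=\theta$. If the state $x$ is present at all, the trajectories fill only a null set of $\R^n$. A Lipschitz $F$ may be nondifferentiable at every point of it, so Rademacher's theorem does not even provide the coefficients of the adjoint equation.

The classical substitute is Clarke's generalized Jacobian, which leads to an outer estimate of the derivative \cite[Theorem 7.4.1]{Clarke}. The result closest to ours is due to Marx and Pauwels \cite{MP}. They consider integral and terminal costs, and assume that the data are path differentiable \cite{BP}, which means that all elements of Clarke's Jacobian obey the chain rule almost everywhere along absolutely continuous curves. The adjoint inclusion then yields a conservative gradient, hence the gradient almost everywhere, although at a given parameter it can return vectors that are not subgradients. For results at a given parameter, see Pang and Stewart \cite{PS}, who compute directional derivatives, and Khan and Barton \cite{KB}, who compute generalized derivatives for lexicographically smooth data. The latter method works forward in time, with one sensitivity equation for each parameter. For finite programs satisfying a constraint qualification, Kakade and Lee \cite{KL} obtain a Clarke subgradient by backpropagation guided by a random direction. We borrow this idea.

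Chain rules for arbitrary Lipschitz maps go back to Ambrosio and Dal Maso \cite{AD}. Maleva and Preiss \cite{MaP} showed that the substitute for the outer derivative can be chosen independently of the inner map; see also \cite{KM}. We use an explicit chain rule of this kind, which comes with an error bound. Its proof combines two classical ideas: averaging a weakly convergent sequence, as in the Banach--Saks theorem, and summing squared errors over scales, as in quantitative differentiation \cite{Dorronsoro}.

Section~\ref{section:general} sets up the adjoint equation and proves this chain rule. Sections~\ref{section:ae} and~\ref{section:every} treat almost every parameter and a prescribed parameter, respectively. Section~\ref{section:application} contains the applications, and Section~\ref{section:examples} shows by examples that the ingredients of the method are needed.

There are three main contributions. Theorem~\ref{theorem:ae} shows that the adjoint equation gives the gradient almost everywhere for all Lipschitz data, removing both the smoothness assumption of \cite{FMS} and the path differentiability assumption of \cite{MP}. Theorem~\ref{theorem:every} obtains, in the same generality, an exact subgradient at every parameter. Theorem~\ref{theorem:rate} and Corollary~\ref{corollary:rate} give a uniform error bound of optimal order for a single adjoint equation built from finitely many smoothings. The last result is theoretical in nature, as its constant depends on the dimensions and its scales are exponentially small. For ReLU networks, however, Theorem~\ref{theorem:every} reduces to a simple rule that needs no smoothing.

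\section{General approach}
\label{section:general}

We write $F(t)$, $h(t)$ and $X(t)$ for the maps $F(t,\cdot)$, $h(t,\cdot)$ and $X(t,\cdot)$. A prime denotes the Jacobian of such a map, gradients are row vectors, and $|\cdot|$ is the Euclidean norm of a vector or matrix. Except in Section~\ref{subsection:osl}, our only assumption is the following.
\begin{itemize}
\item[(L)] The maps $F\colon[0,1]\times\R^n\to\R^n$ and $h\colon[0,1]\times\R^n\to\R$ are Borel, $F(\cdot,0)\in L^1(dt)$, and $h(\cdot,0)\in L^1(\sigma)$. The maps $\iota$, $F(t)$ and $h(t)$ are $K$-Lipschitz for every $t$.
\end{itemize}
By Gronwall's inequality, $X(t)$ is then $Ke^K$-Lipschitz. The letter $C$ denotes constants depending only on $K$, $m$ and $n$.

Locally Lipschitz data reduce to (L) by a cut-off, near any parameter whose trajectory exists on $[0,1]$. Moreover, a $\sigma$-integrable Lipschitz constant of $h(\tau)$ can be absorbed into $\sigma$. In particular, squared errors with measurements in $L^2(\sigma)$ are covered.

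Given bounded Borel coefficients $A(t)\in\R^{n\times n}$ and $g(t)\in\R^{1\times n}$, we use the adjoint equation in the integrated form
\begin{equation}
 a(t)=\int_{[t,1]}g(\tau)\,d\sigma(\tau)+\int_t^1a(s)A(s)\,ds,\qquad 0\le t\le1.
 \label{eq:adjoint}
\end{equation}
This Volterra equation has a unique bounded solution, and $|a|\le e^{\sup|A|}\sup|g|$. It is tied to the loss by the usual duality.

\begin{prop}
\label{prop:duality}
For every Lipschitz $W\colon[0,1]\to\R^{n\times m}$ and every $t\in[0,1]$,
\[
 a(t)W(t)=\int_{[t,1]}gW\,d\sigma+\int_t^1a\,(AW-\dot W)\,ds.
\]
\end{prop}
\begin{proof}
The measure $d\mu=g\,d\sigma+aA\,ds$ satisfies $\mu([s,1])=a(s)$. Inserting $W(\tau)=W(t)+\int_t^\tau\dot W\,ds$ and using Fubini's theorem, we get
\[
 \int_{[t,1]}d\mu(\tau)\,W(\tau)=a(t)W(t)+\int_t^1a\dot W\,ds.\qedhere
\]
\end{proof}

It is therefore enough to find coefficients that act on $X(t)'$ as the chain rule prescribes. We will get them by averaging the Jacobians of smooth approximations.

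Let $s_0>s_1>\dots$ be positive numbers such that each $s_j/s_{j+1}$ is an integer, and let $Q=u_0+[0,s_0)^m$. We denote by $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ the norm and the inner product of $L^2$ for the normalized Lebesgue measure on $Q$. Divide $Q$ into cubes of side $s_j$, and let $E_j$ replace a function by its mean on each of them. The $E_j$ form an increasing sequence of orthogonal projections. If $\Psi$ is Lipschitz and $P$ is one of these cubes, with outer normal $\mathbf n$, then on $P$ we have
\begin{equation}
 E_j\Psi'=s_j^{-m}\int_{\partial P}\Psi\,\mathbf n^{\mathsf T},
 \qquad\text{so}\qquad |E_j\Psi'|\le \frac{C}{s_j}\sup|\Psi|.
 \label{eq:boundary}
\end{equation}
A \emph{block} is a set of integers $I=\{i+1,\dots,i+N\}$ with $i\ge0$ and $N\ge1$. For such a block we put $E_I=E_i$.

\begin{theo}
\label{theorem:chain}
Let $X\colon\R^m\to\R^n$ be $K$-Lipschitz. Let $G,G_1,G_2,\dots$ be $K$-Lipschitz maps from $\R^n$ to $\R$, or from $\R^n$ to $\R^n$. Suppose that $G_j\in C^1$ and
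\begin{equation}
 \sup|G_j-G|\le Ks_{j-1},\qquad \Lip(G_j')\le K/s_j.
 \label{eq:approximation}
\end{equation}
For a block $I$, define
\[
 R_I=\Big(\frac1{|I|}\sum_{j\in I}G_j'\circ X\Big)E_IX'-E_I(G\circ X)'.
\]
Then every family $\mathcal I$ of pairwise disjoint blocks satisfies
\begin{equation}
 \sum_{I\in\mathcal I}\|R_I\|^2\le C\Big(1+\sum_{I\in\mathcal I}\frac1{|I|}\Big).
 \label{eq:square}
\end{equation}
Moreover, for almost every $u\in\R^m$,
\begin{equation}
 \lim_{N\to\infty}\frac1N\sum_{j=1}^NG_j'(X(u))\,X'(u)=(G\circ X)'(u).
 \label{eq:cesaro}
\end{equation}
\end{theo}
\begin{proof}
Put $W=X'$, $Y=(G\circ X)'$ and $B_j=G_j'\circ X$. These functions are bounded by $C$. We have
\begin{align}
 |B_j-E_kB_j|&\le C2^{j-k} &&\text{for } k\ge j,\label{eq:slow}\\
 |E_k(B_jW-Y)|&\le C2^{k-j} &&\text{for } k\le j.\label{eq:fast}
\end{align}
Indeed, \eqref{eq:slow} holds because $\Lip(B_j)\le C/s_j$. For $k<j$, we get \eqref{eq:fast} by applying \eqref{eq:boundary} to $\Psi=(G_j-G)\circ X$, and for $k=j$ it follows from boundedness.

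Fix $I=\{i+1,\dots,e\}$, where $e=i+N$. For $j\in I$ let
\[
 Z_j=B_jE_iW-E_iY,\qquad \tilde Z_j=B_jE_eW-E_eY.
\]
Then $\|Z_j-\tilde Z_j\|\le C\Delta_I$, where
\[
 \Delta_I=\|E_eW-E_iW\|+\|E_eY-E_iY\|.
\]

We show that $Z_j$ and $\tilde Z_l$ are almost orthogonal for $j<l$ in $I$. Let $k=\lfloor(j+l)/2\rfloor$. By \eqref{eq:slow},
\[
 |Z_j-E_kZ_j|=|(B_j-E_kB_j)E_iW|\le C2^{j-k}.
\]
Since $E_k=E_kE_e$ and $E_e[(E_eB_l)(W-E_eW)]=0$, we also have
\[
 E_k\tilde Z_l=E_k(B_lW-Y)-E_k\big[(B_l-E_eB_l)(W-E_eW)\big].
\]
Thus $|E_k\tilde Z_l|\le C(2^{k-l}+2^{l-e})$ by \eqref{eq:slow} and \eqref{eq:fast}. Consequently,
\begin{equation}
 |\langle Z_j,\tilde Z_l\rangle|
 =|\langle Z_j-E_kZ_j,\tilde Z_l\rangle+\langle Z_j,E_k\tilde Z_l\rangle|
 \le C\big(2^{-(l-j)/2}+2^{l-e}\big).
 \label{eq:orthogonal}
\end{equation}

Now let $S_l=\sum_{j=i+1}^lZ_j$, with $S_i=0$, and let $S^*=\max_{l\in I}\|S_l\|$. By \eqref{eq:orthogonal},
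\begin{align*}
 \|S_l\|^2-\|S_{l-1}\|^2
 &=\|Z_l\|^2+2\langle S_{l-1},\tilde Z_l\rangle+2\langle S_{l-1},Z_l-\tilde Z_l\rangle\\
 &\le C\big(1+N2^{l-e}+\Delta_IS^*\big).
\end{align*}
Summation over $l$ gives $(S^*)^2\le CN(1+\Delta_IS^*)$, whence $(S^*)^2\le C(N+N^2\Delta_I^2)$. As $R_I=S_e/N$, we obtain
\[
 \|R_I\|^2\le C\big(|I|^{-1}+\Delta_I^2\big).
\]
The projections $E_e-E_i$ belonging to disjoint blocks have orthogonal ranges. Hence $\sum_I\Delta_I^2\le2\|W\|^2+2\|Y\|^2\le C$, and \eqref{eq:square} follows.

To prove \eqref{eq:cesaro}, take the blocks $I_q=\{q^3+1,\dots,(q+1)^3\}$, $q\ge0$. The right-hand side of \eqref{eq:square} is finite, so $R_{I_q}\to0$ almost everywhere on $Q$. By Lebesgue's differentiation theorem, $E_iW\to W$ and $E_iY\to Y$ almost everywhere. Therefore the mean of $B_jW$ over $j\in I_q$ tends to $Y$ almost everywhere. Taking weighted averages of these means gives \eqref{eq:cesaro} along $N=q^3$. The terms are bounded and $(q+1)^3/q^3\to1$, so the whole sequence converges. Finally, countably many translates of $Q$ cover $\R^m$.
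\end{proof}

We mainly apply the theorem to mollifications. Let
\[
 M_\eps G(\xi)=\int_{\R^n}G(\xi-\eps z)\rho(z)\,dz,
 \qquad \rho(z)=\prod_{i=1}^n\max\{1-|z_i|,0\}.
\]
If $G$ is $K$-Lipschitz, then so is $M_\eps G$, and
\[
 |M_\eps G-G|\le C\eps,\qquad \Lip\big((M_\eps G)'\big)\le C/\eps.
\]
Thus $G_j=M_{s_j}G$ satisfies \eqref{eq:approximation} after $K$ is enlarged.

\section{The case of almost every parameter}
\label{section:ae}

For a Lipschitz map $G$, consider the bounded sequence
\[
 D_NG(\xi)=\frac1N\sum_{j=1}^N(M_{2^{-j}}G)'(\xi),\qquad N\ge1.
\]
We call the convex hull of its cluster points the \emph{averaged Jacobian} $\cD G(\xi)$. This is a nonempty compact set for every $\xi$, and it depends only on the values of $G$ near $\xi$. If $G$ is differentiable at $\xi$, then
\[
 (M_\eps G)'(\xi)=\int_{\R^n}\frac{G(\xi-\eps z)-G(\xi)}{\eps}\,\rho'(z)\,dz\longrightarrow G'(\xi),
\]
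so $\cD G(\xi)=\{G'(\xi)\}$.

We say that bounded Borel coefficients $A$, $g$ are \emph{admissible} at $u$ if
\begin{align*}
 A(t)&\in\cD F(t)(X(t,u))&&\text{for almost every }t,\\
 g(\tau)&\in\cD h(\tau)(X(\tau,u))&&\text{for $\sigma$-almost every }\tau.
\end{align*}
Such coefficients exist at every $u$. Indeed, let $A$ be the weak limit in $L^2(dt)$ of a subsequence of the functions $t\mapsto D_NF(t)(X(t,u))$. By Mazur's lemma, $A$ is an almost everywhere limit of convex combinations of later and later terms. The distance of these terms from the convex set $\cD F(t)(X(t,u))$ tends to zero, so $A(t)$ belongs to this set almost everywhere. The same argument in $L^2(\sigma)$ provides $g$.

As in the smooth case, $a(t)$ will describe the part of the loss that is still to be incurred at time $t$, namely
\[
 \cL_t(u)=\int_{[t,1]}h(\tau,X(\tau,u))\,d\sigma(\tau).
\]
The passage from the chain rule to the flow by Fubini's theorem follows \cite{MP}.

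\begin{theo}
\label{theorem:ae}
Assume {\rm(L)}. For almost every $u\in\R^m$, all the maps $X(t)$ and $\cL_t$ are differentiable at $u$, and for every choice of admissible coefficients the solution of \eqref{eq:adjoint} satisfies
\begin{equation}
 a(t)\,X(t)'(u)=\cL_t'(u)\qquad\text{for all }t\in[0,1].
 \label{eq:main}
\end{equation}
In particular, $\cL'(u)=a(0)\,\iota'(u)$.
\end{theo}
\begin{proof}
For each fixed $t$, Rademacher's theorem and \eqref{eq:cesaro} show that the following holds for almost every $u$: the maps $X(t)$, $F(t)\circ X(t)$ and $h(t)\circ X(t)$ are differentiable at $u$, and
\[
 D_NG(X(t,u))\,X(t)'(u)\longrightarrow(G\circ X(t))'(u)
 \qquad\text{for } G=F(t) \text{ and } G=h(t).
\]
The set of pairs $(t,u)$ with this property is Borel, because differentiability of these maps can be tested on rational increments. We apply Fubini's theorem with the measure $dt+d\sigma$, and fix a $u$ at which $\iota$ is differentiable and the property holds for $(dt+d\sigma)$-almost every $t$. Almost every $u$ is of this kind.

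Passing to cluster points and convex combinations, we find that all admissible coefficients satisfy
\begin{equation}
 \begin{aligned}
 A(t)X(t)'(u)&=(F(t)\circ X(t))'(u)&&\text{for almost every }t,\\
 g(\tau)X(\tau)'(u)&=(h(\tau)\circ X(\tau))'(u)&&\text{for $\sigma$-almost every }\tau.
 \end{aligned}
 \label{eq:chain}
\end{equation}
The integrands in $X(t)=\iota+\int_0^tF(s)\circ X(s)\,ds$ and in the definition of $\cL_t$ are uniformly Lipschitz. By dominated convergence, both integrals can be differentiated at $u$, for every $t$. With $W(t)=X(t)'(u)$, this gives
\[
 W(t)=\iota'(u)+\int_0^tAW\,ds,\qquad \cL_t'(u)=\int_{[t,1]}gW\,d\sigma.
\]
Proposition~\ref{prop:duality} now yields \eqref{eq:main}.
\end{proof}

For $C^1$ data, the coefficients are the usual Jacobians and the argument works at every $u$. If also $\iota=\mathrm{id}$, then $X(t)'$ is invertible, and \eqref{eq:main} identifies $a(t)$ as the gradient of the remaining loss with respect to the state at time $t$. This recovers \cite[Theorem 4 and Corollary 5]{FMS}.

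The averaged Jacobians do not depend on $\iota$. Taking $m=1$, we see that the same adjoint equation differentiates the loss almost everywhere along every Lipschitz curve of initial states. This is the chain rule of \cite{MP}, now for all Lipschitz data. We do not claim the closed graph property proved there, which would force the loss to be path differentiable.

\section{The case of a prescribed parameter}
\label{section:every}

An iteration may visit the exceptional set of Theorem~\ref{theorem:ae}, so we now fix an arbitrary $u_0\in\R^m$. Since $\cL'(u_0)$ need not exist, we recall two subdifferentials, both contained in that of Clarke.

A row vector $p$ is a regular subgradient at $u$ if $\cL(w)\ge\cL(u)+p(w-u)+o(|w-u|)$. The \emph{limiting subdifferential} $\partial\cL(u_0)$ consists of the limits of regular subgradients at points tending to $u_0$ \cite{RW}. The \emph{Michel--Penot subdifferential} \cite{MiP} is the closed convex set $\partial^\diamond\cL(u_0)$ of those $p$ for which
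\[
 pw\le\cL^\diamond(w):=\sup_{v\in\R^m}\limsup_{r\downarrow0}
 \frac{\cL(u_0+rv+rw)-\cL(u_0+rv)}{r}
 \qquad\text{for all }w.
\]
The function $\cL^\diamond$ is positively homogeneous. If $\cL$ is differentiable at $u_0$, then $\partial^\diamond\cL(u_0)=\{\cL'(u_0)\}$.

Our plan is to magnify the problem around the trajectory $\xi(t)=X(t,u_0)$. For $r>0$, let
\[
 F^r(t,z)=\frac{F(t,\xi(t)+rz)-F(t,\xi(t))}{r},\qquad
 \iota^r(v)=\frac{\iota(u_0+rv)-\iota(u_0)}{r},
\]
and define $h^r$ in the same way as $F^r$. These data satisfy (L). Their trajectories are $(X(t,u_0+rv)-\xi(t))/r$, and their loss is
\[
 \cL^r(v)=\frac{\cL(u_0+rv)-\cL(u_0)}{r}.
\]
Data $(\hat F,\hat h,\hat\iota)$ satisfying (L) are called \emph{tangent} at $u_0$, along a sequence $r_i\downarrow0$, if $\iota^{r_i}\to\hat\iota$ pointwise and, for each $z$,
\[
 F^{r_i}(\cdot,z)\rightharpoonup\hat F(\cdot,z)\ \text{ in }L^2(dt),\qquad
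 h^{r_i}(\cdot,z)\rightharpoonup\hat h(\cdot,z)\ \text{ in }L^2(\sigma).
\]
We denote their trajectories by $\hat X$ and their loss by $\hat\cL$. If $\iota$ has one-sided directional derivatives at $u_0$, and $F(t)$ and $h(t)$ have them at $\xi(t)$, then by dominated convergence these derivatives are the tangent data along every sequence. In that case $\hat X$ solves the directional sensitivity equation of \cite{PS,KB}. In general, tangent data are obtained by compactness.

\begin{prop}
\label{prop:tangent}
Every sequence $r_i\downarrow0$ has a subsequence along which tangent data exist. Whenever they exist along $r_i$, we have $\cL^{r_i}\to\hat\cL$ locally uniformly.
\end{prop}
\begin{proof}
The rescaled maps are $K$-Lipschitz and vanish at the origin. A diagonal argument gives the required limits at all rational points. The Lipschitz inequalities between rational points define closed convex subsets of $L^2$, so they hold for the weak limits outside a Borel null set of times. We set the limits equal to zero at those times, and extend them by continuity to all points. The uniform Lipschitz bound extends the convergence to all points too.

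Suppose that continuous curves $z_i$ converge uniformly to $z$. Approximating $z$ uniformly by step functions and using the Lipschitz bound, we get
\[
 \int_0^tF^{r_i}(s,z_i(s))\,ds\longrightarrow\int_0^t\hat F(s,z(s))\,ds,
\]
and likewise for $h^{r_i}$ and $\sigma$. For fixed $v$, the rescaled trajectories are bounded and Lipschitz in time, uniformly in $i$. Each of their uniform cluster points therefore solves the tangent initial value problem, whose solution is unique. Hence they converge uniformly to $\hat X(\cdot,v)$, and $\cL^{r_i}(v)\to\hat\cL(v)$. The convergence is locally uniform because $\Lip(\cL^r)\le C$.
\end{proof}

Now choose a direction $v$, solve \eqref{eq:adjoint} with coefficients that are admissible for the tangent data at $v$, and put
\begin{equation}
 p(v)=a(0)\,\hat\iota'(v).
 \label{eq:output}
\end{equation}
This moves the exceptional set from the parameter to the direction, which we are free to draw at random.

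\begin{theo}
\label{theorem:every}
Assume {\rm(L)}, let $u_0\in\R^m$ be arbitrary, and take any tangent data at $u_0$. For almost every $v\in\R^m$, the vector $p(v)$ is independent of the choice of admissible coefficients, and
\[
 p(v)=\hat\cL'(v)\in\partial\cL(u_0)\cap\partial^\diamond\cL(u_0).
\]
In particular, $p(v)=\cL'(u_0)$ whenever $\cL$ is differentiable at $u_0$. The closed convex hull of the vectors so obtained, over all tangent data, is exactly $\partial^\diamond\cL(u_0)$.
\end{theo}
\begin{proof}
Theorem~\ref{theorem:ae}, applied to the tangent data, gives $p(v)=\hat\cL'(v)$ for almost every $v$ and all admissible coefficients. Fix such a $v$ and write $p=p(v)$. The remaining steps are standard in nonsmooth analysis.

By Proposition~\ref{prop:tangent}, for every $w$ and every $s>0$,
\[
 \hat\cL(v+sw)-\hat\cL(v)\le\cL^\diamond(sw)=s\cL^\diamond(w).
\]
Dividing by $s$ and letting $s\downarrow0$ shows that $p\in\partial^\diamond\cL(u_0)$.

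Next, let $\eps>0$. For a sufficiently small $\delta>0$, the function
\[
 w\longmapsto\hat\cL(w)-p\,(w-v)+\frac{\eps}{\delta}|w-v|^2
\]
is strictly larger on the sphere $|w-v|=\delta$ than at its centre. For large $i$ the same is true with $\cL^{r_i}$ in place of $\hat\cL$, and the modified function has a local minimum at some $w_i$ inside the sphere. Thus $p-2\eps(w_i-v)^{\mathsf T}/\delta$ is a regular subgradient of $\cL^{r_i}$ at $w_i$, hence of $\cL$ at $u_0+r_iw_i$. It lies within $2\eps$ of $p$, and $u_0+r_iw_i\to u_0$. Since $\eps$ was arbitrary, $p\in\partial\cL(u_0)$.

Finally, let $\mathcal P$ be the set of all the vectors obtained. Given any $v$ and $w$, choose a sequence realizing the upper limit in the definition of $\cL^\diamond(w)$, and take tangent data along a subsequence. The upper limit then equals
\[
 \hat\cL(v+w)-\hat\cL(v)\le\operatorname*{ess\,sup}_{z\in\R^m}\hat\cL'(z)w
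 \le\sup_{p\in\mathcal P}pw.
\]
So $\cL^\diamond(w)\le\sup_{p\in\mathcal P}pw$ for every $w$. By the separation theorem, $\partial^\diamond\cL(u_0)$ lies in the closed convex hull of $\mathcal P$. The opposite inclusion was shown above.
\end{proof}

Both the tangent data and the averaged Jacobians are defined by limits. We now replace them by a construction that uses finitely many scales.

Fix $r>0$, and let $Q=u_0+[0,r)^m$ and $s_j=2^{-j}r$. For a block $I$ and $u\in Q$, let $a$ solve \eqref{eq:adjoint} with
\[
 A(t)=\frac1{|I|}\sum_{j\in I}\big(M_{s_j}F(t)\big)'(X(t,u)),\qquad
 g(t)=\frac1{|I|}\sum_{j\in I}\big(M_{s_j}h(t)\big)'(X(t,u)).
\]
Put $p_I(u)=a(0)\,(E_I\iota')(u)$. For an affine search space this is just $a(0)\iota'$.

\begin{theo}
\label{theorem:rate}
Assume {\rm(L)}. For every $u_0$, every $r>0$, and every family $\mathcal I$ of pairwise disjoint blocks,
\[
 \sum_{I\in\mathcal I}\|p_I-E_I\cL'\|^2\le C\Big(1+\sum_{I\in\mathcal I}\frac1{|I|}\Big),
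\]
where $C$ depends only on $K$, $m$ and $n$.
\end{theo}
\begin{proof}
Fix $I$ and $u$, and let $W(t)=(E_IX(t)')(u)$. By \eqref{eq:boundary} and Fubini's theorem, the operation $\Psi\mapsto E_I\Psi'$ commutes with integration in time. Thus, at the point $u$,
\[
 W(t)=E_I\iota'+\int_0^tE_I(F(s)\circ X(s))'\,ds,\qquad
 E_I\cL'=\int_{[0,1]}E_I(h(\tau)\circ X(\tau))'\,d\sigma.
\]
Let $R_I^F(t)$ and $R_I^h(t)$ be the remainders of Theorem~\ref{theorem:chain} for the inner map $X(t)$ and the outer maps $F(t)$ and $h(t)$, with $G_j=M_{s_j}G$. Proposition~\ref{prop:duality} gives
\[
 p_I-E_I\cL'=\int_{[0,1]}R_I^h(\tau)\,d\sigma(\tau)+\int_0^1a(s)R_I^F(s)\,ds.
\]
Since $|a|\le C$, Jensen's inequality and integration over $Q$ yield
\[
 \|p_I-E_I\cL'\|^2\le C\int_{[0,1]}\|R_I^h(\tau)\|^2\,d\sigma(\tau)
 +C\int_0^1\|R_I^F(s)\|^2\,ds.
\]
We sum over $I$ and apply \eqref{eq:square} at each time.
\end{proof}

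\begin{cor}
\label{corollary:rate}
Let $N\ge1$. Choose $u\in Q$ and $q\in\{0,\dots,N-1\}$ uniformly and independently, and let $I=\{qN+1,\dots,qN+N\}$. Then, for every $u_0$ and $r$,
\[
 \mathbb E\,|p_I(u)-(E_I\cL')(u)|^2\le C/N.
\]
Moreover, for every $u_0$,
\begin{equation}
 \limsup_{r\downarrow0}\ \mathbb E\,\dist\big(p_I(u),\partial^\diamond\cL(u_0)\big)^2\le C/N.
 \label{eq:rate}
\end{equation}
If $\cL$ is differentiable at $u_0$, the distance here is $|p_I(u)-\cL'(u_0)|$.
\end{cor}
\begin{proof}
The first bound is Theorem~\ref{theorem:rate} for these $N$ blocks, divided by $N$. The possible values of $(E_I\cL')(u)$ are the means of $(\cL^r)'$ over finitely many subcubes of $[0,1)^m$, which do not depend on $r$. By Proposition~\ref{prop:tangent} and \eqref{eq:boundary}, every sequence $r_i\downarrow0$ has a subsequence along which they converge to the corresponding means of some $\hat\cL'$. These limits lie in the closed convex set $\partial^\diamond\cL(u_0)$ by Theorem~\ref{theorem:every}. Hence the distance of $(E_I\cL')(u)$ from this set tends to zero as $r\downarrow0$, uniformly in $u$ and $q$, and \eqref{eq:rate} follows.
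\end{proof}

\section{Application of the general theory}
\label{section:application}

\subsection{The case of ReLU networks}

In addition to (L), suppose that $\iota$ is $C^1$, and that $F(t)$ and $h(t)$ are evaluated by fixed finite computational graphs. Each node is either a rectifier $y\mapsto\max\{y,0\}$ or a $C^1$ function of earlier nodes. The latter may depend on time in a Borel way, for instance through the measurements.

The tangent data are now directional derivatives, and they are computed by propagating a tangent $\hat y$ together with each node value $y$. In the forward pass we solve
\[
 \begin{cases}
 \dot\xi=F(t,\xi), & \xi(0)=\iota(u_0),\\
 \dot z=\hat F(t,z), & z(0)=\iota'(u_0)v.
 \end{cases}
\]
A rectifier whose input is $y$, with tangent $\hat y$, is given the slope
\begin{equation}
 \begin{cases}
 1&\text{if } y>0,\text{ or if } y=0\text{ and }\hat y>0,\\
 0&\text{otherwise.}
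 \end{cases}
 \label{eq:slope}
\end{equation}
Up to the treatment of ties, this is the branching rule of \cite{KL}. In the backward pass we solve \eqref{eq:adjoint}, with $A$ and $g$ obtained by ordinary backpropagation using these slopes.

\begin{cor}
For every $u_0$ and almost every $v$, the vector $a(0)\iota'(u_0)$ equals the vector $p(v)$ of Theorem~\ref{theorem:every}. Thus it is a limiting subgradient of $\cL$ at $u_0$, and it is the gradient whenever the latter exists.
\end{cor}
\begin{proof}
Fix $t$. The node values do not depend on $v$, and each tangent $\hat y$ is a Lipschitz function of $v$. The derivative of a Lipschitz function vanishes almost everywhere on its zero set, so $(\max\{\hat y,0\})'=\mathbf 1_{\{\hat y>0\}}\hat y'$ almost everywhere. Induction over the nodes shows that the two identities in \eqref{eq:chain} hold for the tangent data at time $t$, for almost every $v$. The coefficients are Borel in $(t,v)$, so Fubini's theorem gives \eqref{eq:chain} for almost every $v$. The rest of the proof of Theorem~\ref{theorem:ae} then gives $a(0)\iota'(u_0)=\hat\cL'(v)$.
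\end{proof}

One forward and one backward pass therefore suffice, whatever the number of parameters. The trajectory may touch the kinks, stay on them, or cross them infinitely often.

\subsection{The case of a discontinuous right-hand side}
\label{subsection:osl}

We keep the assumptions on $h$ and $\iota$, but now require only that $F$ be Borel, that $|F|\le K$, and that
\begin{equation}
 (F(t,\xi)-F(t,\eta))\cdot(\xi-\eta)\le K|\xi-\eta|^2
 \qquad\text{for all }t,\xi,\eta.
 \label{eq:osl}
\end{equation}
This one-sided Lipschitz condition allows dry friction. We understand \eqref{eq:ivp} in the sense of Filippov \cite{Filippov}. Such solutions exist for every bounded measurable $F$, and for almost every $t$ their velocity lies in the closed convex hull of $F(t,U)$, for each neighbourhood $U$ of the current state.

Let $\Lambda_\eps(\xi_0)$ be the loss of the data $M_\eps F(t)$, $M_\eps h(t)$, as a function of the initial state $\xi_0$. Its gradient is given by the classical adjoint equation. Stewart and Anitescu \cite{SA} proved the convergence of smoothed gradients for a discontinuity across a smooth surface. After averaging, no assumption on the discontinuities is needed.

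\begin{theo}
\label{theorem:osl}
Under these assumptions, \eqref{eq:ivp} has a unique solution and $\cL$ is Lipschitz. With $\eps_j=2^{-4^j/2}$, we have
\[
 \cL'(u)=\lim_{N\to\infty}\frac1N\sum_{j=1}^N\Lambda_{\eps_j}'(\iota(u))\,\iota'(u)
 \qquad\text{for almost every }u\in\R^m.
\]
\end{theo}
\begin{proof}
Let $0<\eps\le1$. The field $M_\eps F(t)$ satisfies \eqref{eq:osl}, so its flow is $e^K$-Lipschitz, and the forward propagators of its variational equation have operator norm at most $e^K$. In particular, $\Lip(\Lambda_\eps)\le C$. Since $F$ is bounded and $\rho'$ has bounded variation, $\Lip((M_\eps F(t))')\le C\eps^{-2}$. Duhamel's formula, applied to the difference of two solutions of the variational equation, shows that the Jacobian of the flow is $C\eps^{-2}$-Lipschitz in $\xi_0$. Together with $\Lip((M_\eps h(t))')\le C/\eps$, this gives
\[
 \Lip(\Lambda_\eps')\le C\eps^{-2}.
\]

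Next, let $\xi$ be a Filippov solution and $\xi_\eps$ the smoothed solution, both starting from $\xi_0$. Taking convex combinations and limits in \eqref{eq:osl}, we get, for almost every $t$ and all $\eta$,
\[
 (\dot\xi(t)-F(t,\eta))\cdot(\xi(t)-\eta)\le K|\xi(t)-\eta|^2.
\]
Substitute $\eta=\xi_\eps(t)-\eps z$ and integrate against $\rho(z)$. As the velocities are bounded, we obtain
\[
 \frac{d}{dt}|\xi-\xi_\eps|^2\le C|\xi-\xi_\eps|^2+C\eps,
\]
so $|\xi-\xi_\eps|\le C\sqrt\eps$. This proves uniqueness. It also shows that the loss $\Lambda(\xi_0)$ of the original data is $C$-Lipschitz and satisfies $|\Lambda_\eps-\Lambda|\le C\sqrt\eps$.

For $s_j=2^{-4^j}$ we have $\sqrt{\eps_j}=s_{j-1}$ and $\eps_j^{-2}=1/s_j$. Thus $G=\Lambda$ and $G_j=\Lambda_{\eps_j}$ satisfy \eqref{eq:approximation} with a larger $K$. Since $\cL=\Lambda\circ\iota$, the claim is \eqref{eq:cesaro} with $X=\iota$.
\end{proof}

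\section{Examples}
\label{section:examples}

The Lipschitz condition in (L) cannot be weakened to a H\"older condition. For $\dot x=f(\theta)$ and $x(0)=0$, the loss $x(1)=f(\theta)$ may then be nowhere differentiable. The next two examples concern the averaging and the random direction.

Let $\psi$ be a smooth even function supported in $\{1/2<|z|<1\}$, with $0\le\psi\le1$ and $\psi(3/4)=1$. Put
\[
 G(\theta,x)=\sum_{l=1}^\infty2^{-l}\psi(2^lx)\sin(2^l\pi\theta).
\]
The terms have disjoint supports and uniformly bounded gradients, so $G$ is bounded and Lipschitz. With $u=\theta$, consider
\begin{equation}
 \dot x_1=0,\qquad \dot x_2=G(\theta,x_1),\qquad x(0)=0,\qquad \cL(\theta)=x_2(1).
 \label{eq:example}
\end{equation}
Since $G(\theta,0)=0$, the loss vanishes identically.

\begin{prop}
The following statements hold for \eqref{eq:example}, with a constant $c>0$.
\begin{itemize}
\item[\rm(i)] With coefficients from Clarke's Jacobian, the adjoint equation can return any number in $[-\pi,\pi]$, at every $\theta$.
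\item[\rm(ii)] With the Jacobians mollified at the single scale $2^{-j}$, $j\ge1$, it returns $c\cos(2^j\pi\theta)$. This does not converge to $\cL'(\theta)=0$ for any $\theta$.
\item[\rm(iii)] With any weighted average of the Jacobians at $N$ such scales, the mean square error on $[0,1]$ is at least $c^2/(2N)$. The left-hand side of \eqref{eq:rate} at $u_0=0$ is also at least $c^2/(2N)$.
\end{itemize}
\end{prop}
\begin{proof}
In each case, the $x_2$-component of $a$ is identically one. Hence the output is the value used for $\partial_\theta G(\theta,0)$.

At $(\theta',\frac34 2^{-l})$, the gradient of $G$ is $(\pi\cos(2^l\pi\theta'),0)$. Thus the gradients $(\pm\pi,0)$ occur arbitrarily close to every point $(\theta,0)$, which proves (i).

For (ii), the product form of $\rho$ shows that the $l$th term contributes
\[
 \pi\cos(2^l\pi\theta)\left(\frac{\sin(2^{l-j-1}\pi)}{2^{l-j-1}\pi}\right)^2
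 \int_{-1}^1\psi(2^{l-j}z)(1-|z|)\,dz
\]
to $\partial_\theta M_{2^{-j}}G(\theta,0)$. The integral vanishes for $l<j$, and the sine vanishes for $l>j$. What remains is $c\cos(2^j\pi\theta)$, where $c=\frac4\pi\int_{-1}^1\psi(z)(1-|z|)\,dz$. This sequence cannot tend to zero, because $\cos2\alpha=2\cos^2\alpha-1$.

These cosines are orthogonal on $[0,1]$. For $N$ weights $w_j$ with sum one, the mean square error is therefore $\frac{c^2}{2}\sum_jw_j^2\ge c^2/(2N)$. For $u_0=0$ and $r=2^{-b}$, $b\in\mathbb N$, the same computation on $[0,r)$ gives $\|p_I\|^2=c^2/(2N)$ for every block of length $N$. This proves (iii).
\end{proof}

Thus the order in Corollary~\ref{corollary:rate} is optimal. The averaging cannot be omitted from Theorem~\ref{theorem:osl} either. For \eqref{eq:example} its individual terms are $c\cos(\pi\theta/\eps_j)$, and they do not converge to zero in measure.

Lastly, we show that no rule using only local information can be exact at every parameter. A related observation about rectifiers appears in \cite{KL}.

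\begin{prop}
Consider a rule that chooses $A(t)$ from $t$, $F(t)$ and the current state, chooses $g(t)$ from $t$, $h(t)$ and the current state, and returns the Jacobian for linear maps. Then there is a problem satisfying {\rm(L)}, with linear $\iota$ and linear loss, for which $a(0)\iota'\ne\cL'(0)$ at $u=0$.
\end{prop}
\begin{proof}
For $b\in\{0,1\}^2$, let $u=\theta\in\R$, $x(0)=0\in\R^3$, and
\[
 \dot x=
 \begin{cases}
 (2b_1\theta,\,2b_2\theta,\,0)&\text{for }t<1/2,\\
 (0,\,0,\,2\med(x_1,x_2,0))&\text{for }t\ge1/2,
 \end{cases}
\]
where $\med$ denotes the median. The loss $\cL(\theta)=x_3(1)$ equals $b_1b_2\theta$. At $\theta=0$ the trajectory vanishes, and on $[1/2,1]$ the four problems coincide. Hence $a(1/2)$ is independent of $b$. On $[0,1/2)$ the right-hand side is linear, so the output is
\[
 a_\theta(1/2)+b_1a_{x_1}(1/2)+b_2a_{x_2}(1/2).
\]
This is affine in $b$, and cannot equal $b_1b_2$ at all four points of $\{0,1\}^2$.
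\end{proof}

In Theorem~\ref{theorem:every}, the missing information is carried along the trajectory by the direction $v$.

\end{document}
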